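# Sound and Complete Mining of Parallel Witty Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaman, Oates and Burstein showed that their algorithm WIT learns *witty* workflows soundly and completely from positive executions. Witty workflows are sequential and satisfy a reversibility condition, and the theorem does not bound the number of executions needed. We extend the witty conditions to workflows with parallel branches. We also waive reversibility for a declared set of actions, provided the dataflow tells their nodes apart, always supplies their inputs and always consumes their outputs. Our polynomial-time algorithm PWIT is sound and complete for the resulting class. If the control flow is a sound free-choice net without silent transitions, and the inputs of concurrent nodes are always supplied, then a suitable sample of polynomial size suffices. If either the free-choice or the supply assumption is removed, every learner that is sound for witty workflows needs exponentially many executions in the worst case.

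## 1 Introduction

Real processes rarely do one thing at a time. Independent services are called in parallel, and the log records their calls in whatever order they occurred. The same service is also called at several points of a process for different purposes. A workflow miner must therefore decide both which occurrences of an action belong to the same node and which orderings are accidental.

Yaman *et al.* [2009] used the dataflow to make the first decision. Their main theorem says that, for witty workflows, WIT is *sound* (it never admits an execution that the target forbids) and *complete* (some finite sample makes it admit all executions of the target). They left parallel workflows to future work. Treating the interleavings as one large sequential workflow is too expensive, since $k$ parallel actions already have $2^k$ states.

In this paper we present *Parallel WIT* (PWIT), which reads the same input as WIT: sequential traces with data dependencies. It is not told which steps ran in parallel. It strengthens the theorem of Yaman *et al.* in three ways.

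- **A larger class.** PWIT is sound and complete for a class that contains all witty workflows and allows parallel branches, loops and repeated actions. Reversibility is required only for a given set $\Delta$ of actions. For the other actions, conditions on the dataflow take its place.
- **Optimal generalization.** PWIT computes, in polynomial time, the least general workflow that satisfies our extended witty conditions and produces the sample.
- **Polynomial samples.** For members of the class that come from sound free-choice nets without silent transitions, and whose concurrent nodes always receive their inputs, $O(|N|^2+|D|)$ well-chosen executions of polynomial length suffice. Here $N$ is the set of nodes and $D$ the set of data edges. The quadratic term is necessary.

Two ideas drive the proofs. Synchronization in a safe net is expressed by affine equations modulo 2, and these survive the merging of nodes. Also, in a free-choice net a step can be postponed until the rest of the process reaches a canonical state. The dataflow lets the learner recognize the postponed step as the same step.

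## 2 Definitions

Each action $A$ has finite sets $In(A)$ and $Out(A)$ of inputs and outputs. A *trace* is a sequence of action instances, called *steps*. Every trace opens and closes with the reserved actions $start$ and $end$. The outputs of $start$ and the inputs of $end$, if any, are the parameters of the whole process.

An *execution* is a trace with a set of *dependencies*, each leading from an output of one step to an input of a later step. As in [Yaman *et al.*, 2009], values matter only through the dependencies, and the set of dependencies need not be exhaustive. A *sample* is a nonempty finite set of executions.

For a sequence $u$ over a finite set $N$, let $[u]\in\mathbb F_2^N$ count the occurrences of each element modulo 2. The *affine hull* of a set of such vectors consists of all sums of an odd number of them.

A *control flow* is a directed graph on $N$ in which every node $n$ has an action and a *guard* $G(n)$, an affine subspace of $\mathbb F_2^N$. Exactly one node carries $start$, and it has no predecessor. Exactly one carries $end$, and it has no successor. A *run* is a path $n_0\cdots n_k$ from $start$ to $end$ such that
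$$[n_0\cdots n_{j-1}]\in G(n_j)\quad\text{for all } j.$$
We assume that every node lies on a run. The control flow is *sequential* if every guard is the whole space. This is the model of Yaman *et al.* Section 4 shows how guards express parallel branches.

A *port* is a node paired with an input or output of its action. A *dataflow* $D$ is a set of *data edges* from output ports to input ports. Its *wires* are the connected components of the undirected graph that these edges form on the ports. A *workflow* is a control flow with a dataflow.

**Definition 1** *A workflow* produces *an execution if it has a run whose actions spell the trace, such that every dependency is matched by a data edge between the corresponding ports. The execution is then a* production *of the workflow.*

A node is *supplied* if, at each of its occurrences in a run, each of its inputs has a data edge from a node occurring earlier in that run. It is *consumed* if, at each occurrence, each of its outputs has a data edge to a node occurring later.

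**Example 1** *Take the flight example of Yaman et al. and run its two independent parts in parallel. In each iteration, getNextPassenger starts two branches. One executes getOrigin and then lookUpAirport. The other executes getDestination and then lookUpAirport. When both finish, findFlight reads the two airports. All four branch nodes are supplied and consumed.*

## 3 PWIT Algorithm

PWIT is given a sample $S$ and a set $\Delta$ of actions that contains $start$ and $end$. It maintains a partition of the steps of $S$ into *classes*, each consisting of instances of one action. It alternates between building a workflow from the partition and merging classes.

### 3.1 Guard Inference

For a step $x$, let $h(x)$ count, modulo 2, the classes of the steps before $x$ in its execution. The *hypothesis* $H$ has the classes as its nodes. Consecutive steps give its arcs, and dependencies give its data edges. The guard $G_H(c)$ is the affine hull of $\{h(x):x\in c\}$. By construction, $H$ produces $S$.

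### 3.2 Node Merging

In any workflow, put $Z=\{x+y:x,y\in G(end)\}$. Two distinct nodes $n,n'$ with the same action $A$ *clash* if one of the following holds.

- **(K1)** Each input of $A$ lies on the same wire at $n$ as at $n'$.
- **(K2)** $A\notin\Delta$, and each output of $A$ lies on the same wire at $n$ as at $n'$.
- **(K3)** $A\in\Delta$, the nodes have a common predecessor, and $G(n)$ meets $G(n')$.
- **(K4)** $A\in\Delta$, the nodes have a common successor, and $G(n)+[n]$ meets $G(n')+[n']+Z$.

Conditions (K1) and (K2) come from the context axioms of WIT. Conditions (K3) and (K4) are its proximity tests, restricted to nodes that the guards do not separate.

**Algorithm 1** $PWIT(S)$

```
Put all start steps in one class and all end steps in another.
Put every other step in a class of its own.
Build the hypothesis H.
while two nodes of H clash do
    Merge their classes and rebuild H.
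return H
```

There are fewer merges than steps. Each round needs only connected components and Gaussian elimination, so PWIT runs in time polynomial in the size of $S$.

**Example 2** *Let $a$ and $b$ have no parameters, and let the sample traces be $start\,a\,b\,end$ and $start\,b\,a\,end$. By (K1), PWIT forms one node per action. The graph alone would admit $start\,a\,b\,a\,end$. The guard $G_H(a)=\{[start],[start\,b]\}$ excludes this path.*

## 4 Parallel Branches as Nets

We describe parallel processes by Petri nets, writing ${}^\bullet\tau$ and $\tau^\bullet$ for the preset and postset of a transition $\tau$. A *workflow net* has a source place $i$ and a sink place $o$, and every place and transition lies on a path from $i$ to $o$. The initial marking is $\{i\}$.

All our nets are *safe*, so reachable markings are sets of places. They are also *sound* in the Petri net sense: every transition can fire, $\{o\}$ can be reached from every reachable marking, and no other reachable marking contains $o$. A net is *free-choice* if any two presets are equal or disjoint. A place is *solitary* if it is never marked together with another place.

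The set $T$ of transitions is labeled onto $N$, subject to two rules:

- $start$ labels exactly the transitions that consume from $i$, and $end$ exactly those that produce into $o$.
- If a node labels several transitions, they have the same postset and their presets are distinct solitary places.

Ordinary nets have one transition per node. The second rule also admits sequential nodes with several incoming arcs. Neither rule prevents different nodes from carrying the same action. There are no silent transitions.

The *runs* of the net are the label sequences of its firing sequences from $\{i\}$ to $\{o\}$. A node is *concurrent* if some reachable marking enables one of its transitions together with a transition that has a different preset.

**Lemma 1** *Given a net, draw an arc $(m,n)$ if $n$ directly follows $m$ in some run. Let $G(n)$ be the affine hull of the vectors $[u]$ for which $un$ is a prefix of a run. This control flow has exactly the runs of the net.*

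*Proof.* Every run of the net is a run of the control flow. For the converse, identify all solitary places with one symbol. All transitions of a node $n$ then have the same preset $pre(n)$ and postset $post(n)$. Viewing sets as vectors over $\mathbb F_2$, define
$$\mu(x)=pre(start)+\sum_{n}x_n\,\bigl(pre(n)+post(n)\bigr).$$
If $u$ labels a firing sequence, then $\mu([u])$ is the marking reached, up to the identification. Since $\mu$ is affine, $\mu(x)$ contains $pre(n)$ for all $x\in G(n)$.

Suppose that $u$ ends in $m$ and labels a firing sequence leading to $M$. Suppose also that $(m,n)$ is an arc and $[u]\in G(n)$. If $M$ has no solitary place, then $pre(n)\subseteq M$, so $n$ is enabled. Otherwise $M=\{p\}$ with $p$ solitary. Then the postset of $m$ is $\{p\}$, so every firing of $m$ leads to $\{p\}$, and the arc $(m,n)$ shows that $n$ is enabled there. Induction along the run completes the proof. ∎

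We use two published theorems about live and safe free-choice nets.

- **Shortest sequences** [Desel and Esparza, 1995]. If the net has $s$ transitions and $M'$ is reachable from a reachable marking $M$, then it is reachable from $M$ in at most $s(s+1)(s+2)/6$ steps.
- **Blocking** [Gaujal *et al.*, 2003; Wehler, 2010]. For each transition $\tau$, exactly one reachable marking enables the transitions with preset ${}^\bullet\tau$ and no others. It is called the *blocking marking* of $\tau$.

Adding a transition from $o$ to $i$ makes any of our free-choice nets live and leaves its reachable markings unchanged. Both theorems apply to this extended net.

**Lemma 2** *In a free-choice net, let $M$ be reachable and put $\ell=(|T|+1)(|T|+2)(|T|+3)/6$.*

*(a) At most $\ell$ steps lead from $\{i\}$ to $M$, and at most $\ell$ steps lead from $M$ to $\{o\}$.*

*(b) If $\tau$ can eventually be enabled from $M$, then it can be enabled within $|T|\ell$ steps.*

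*(c) If $M$ enables $\tau$, then the blocking marking of $\tau$ can be reached within $\ell$ steps, with $\tau$ enabled throughout.*

*Proof.* (a) Take shortest sequences in the extended net. They do not use the added transition, which leads only from $\{o\}$ to $\{i\}$.

(b) Tracing tokens backwards gives a directed path from a place of $M$ to $\tau$. Take a simple such path $p_1\tau_1\cdots p_j\tau_j$, where $\tau_j=\tau$ and $j\le|T|$. When $p_r$ is marked, follow a sequence of at most $\ell$ steps towards $\{o\}$. Some transition in it consumes from $p_r$. Just before the first one does, $\tau_r$ is enabled, since the two have the same preset. Fire $\tau_r$ instead and continue along the path.

(c) Let $\sigma$ lead from $M$ to $\{o\}$, with $|\sigma|\le\ell$. Suppose $M$ enables a transition $\tau'$ whose preset differs from that of $\tau$. The places of ${}^\bullet\tau'$ must be emptied, so $\sigma$ contains a transition with this preset. The first one can be moved to the front, because the transitions before it take no token from ${}^\bullet\tau'$. Firing it leaves $\tau$ enabled. Repeat with the rest of $\sigma$. The process stops within $\ell$ steps, necessarily at the blocking marking. ∎

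The next lemma translates (K3) and (K4) into conditions on the net.

**Lemma 3** *Consider the control flow of Lemma 1. If the net is free-choice, two nodes that are never enabled together do not satisfy (K3). In any net, $n$ and $n'$ do not satisfy (K4) if some non-solitary place in the postset of $n$ is empty immediately after every firing of $n'$.*

*Proof.* Let $n,n'$ have a common predecessor $m$ and never be enabled together. The postset of $m$ is not a solitary place, since that place would enable both. Hence $n$ and $n'$ have single transitions $\tau$ and $\tau'$, with no solitary place in their presets.

Some $p\in{}^\bullet\tau$ is empty at the blocking marking of $\tau'$. It is then empty whenever $\tau'$ is enabled. Otherwise the sequence of Lemma 2(c) would consume its token, and $\tau$ would be enabled together with $\tau'$. So coordinate $p$ of $\mu$ is 1 on $G(n)$ and 0 on $G(n')$.

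For the second claim, $\mu$ equals $pre(end)$ throughout $G(end)$, so it is invariant under translation by $Z$. The coordinate of the given place is therefore 1 on $G(n)+[n]$ and 0 on $G(n')+[n']+Z$. ∎

## 5 Theoretical Results

We now define the workflows that PWIT learns, compare them with witty workflows, and prove the main theorem.

**Definition 2 ($\Delta$-witty workflow)** *A workflow is* $\Delta$-witty *if no two of its nodes clash. It is* covered *if every node whose action lies outside $\Delta$ is supplied and consumed.*

Recall the class of Yaman *et al.* A *context* assigns tokens to nodes and data edges. In a *closed* context, edges that share a port have the same token. Moreover, two nodes with the same action have the same token exactly when, for every input, they have incident edges with equal tokens. The same equivalence is required for outputs. A sequential workflow is *witty* if:

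- a closed context with the most tokens separates all nodes; and
- no two nodes with the same action have a common predecessor or successor.

**Theorem 1** *Let $\Delta$ be the set of all actions. Every witty workflow is covered and $\Delta$-witty. Its runs are those of a free-choice net with no concurrent node and with one transition per arc, plus one.*

*Proof.* Being covered is vacuous here, and (K2) does not apply. The second witty condition excludes (K3) and (K4). A closed context is constant on the edges of a wire, so nodes satisfying (K1) would have the same token.

For the net, take a source $i$ and a place $p_n$ for each node $n$, with $p_{end}=o$. Add a transition labeled $start$ from $i$ to $p_{start}$. For each arc $(m,n)$, add a transition labeled $n$ from $p_m$ to $p_n$. Every place is solitary, and the net is sound because every node lies on a run. ∎

The new classes go beyond witty workflows. Example 1 is covered and $\Delta$-witty when $\Delta$ omits only lookUpAirport. It has a trace in which the two lookups are adjacent and can be matched to the branches in either order. The union of these two dependency sets is not allowed. In a witty workflow the trace determines the run, so such a union is always allowed. Thus no witty workflow has the same productions.

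At the extreme $\Delta=\{start,end\}$, the control flow is unrestricted. If every other action has an input and an output, we obtain a covered $\Delta$-witty workflow by joining each port to a process parameter of its own.

**Theorem 2 (soundness/completeness)** *Let $W$ be a $\Delta$-witty workflow with nodes $N$ and dataflow $D$, and let $S$ range over samples of its productions.*

1. *$PWIT(S)$ is computed in polynomial time, is $\Delta$-witty and produces $S$. Every production of $PWIT(S)$ is a production of $W$.*
2. *If $W$ is covered, there is a sample $S_0$ of its productions such that $PWIT(S)$ and $W$ have the same productions whenever $S\supseteq S_0$.*
3. *Suppose in addition that the runs of $W$ are those of a free-choice net as in Section 4, and that every concurrent node is supplied. Then $S_0$ can be chosen to have $O(|N|^2+|D|)$ executions, each with $O(|T|^4)$ steps.*

By Theorem 1, all three parts apply to every witty workflow. Part 1 also makes PWIT optimal on every sample. The workflow $PWIT(S)$ is itself a possible target, so a learner that is sound for $\Delta$-witty workflows cannot admit any further execution on input $S$.

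### 5.1 Soundness

*Proof of part 1.* Only the last assertion remains to be shown. For each execution in $S$, fix a run of $W$ that produces it. This assigns a node $\lambda(x)$ to each step $x$. We show that $\lambda$ stays constant on classes, as it is initially.

While this holds, $\lambda$ maps the nodes of $H$ to nodes of $W$ and preserves actions, arcs and data edges. Extend it linearly to parity vectors. Then $\lambda(h(x))\in G(\lambda(x))$ for every step $x$, and taking affine hulls gives
$$\lambda(G_H(c))\subseteq G(\lambda(c)).\tag{1}$$
In particular, $\lambda$ maps the space $Z$ of $H$ into that of $W$. It also maps each wire into a wire.

Consequently, if $c$ and $c'$ satisfy one of (K1)–(K4), then $\lambda(c)$ and $\lambda(c')$ satisfy the same condition. Since no two nodes of $W$ clash, $\lambda(c)=\lambda(c')$, and the merge preserves the invariant. Finally, by (1), $\lambda$ maps runs of $H$ to runs of $W$. So $W$ produces every production of $H$. ∎

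### 5.2 Completeness

Call a workflow *anchored* if each node $n$ has a node sequence $v_n$ with the following property. Whenever $un$ is a prefix of a run, there is a sequence $z$ such that $u\,z\,n\,v_n$ is a run, and $z$ is empty if $n$ is not supplied.

**Lemma 4** *Let $W$ be covered and anchored, but not necessarily $\Delta$-witty. There is a set $S_0$ of at most $2(2|N|^2+|N|+|D|)$ productions of $W$ such that, for every sample $S\supseteq S_0$, $PWIT(S)$ produces every production of $W$.*

*Proof.* We list each execution of $S_0$ together with a run that produces it, so that each of its steps has a node.

*Core executions.* Choose productions satisfying three requirements:

- Every arc used by a run is used by a core run.
- Every data edge used by a production is used by a core execution.
- For each $n$, the vectors $[u]$ with $un$ a prefix of a core run have the same affine hull as those with $un$ a prefix of any run.

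At most $K=|N|^2+|D|+|N|(|N|+1)$ productions are needed. Add dependencies to them until every input of every step of a supplied node has one.

Order the core steps execution by execution, from left to right. Let $x$ be a core step of a node $n\ne start$, preceded by the node sequence $u$. Call $x$ *new* if at least one of the following holds:

- The arc entering $x$ enters no earlier core step.
- A dependency entering $x$ uses a data edge that no dependency entering an earlier core step uses.
- $[u]$ is outside the affine hull of the corresponding vectors of the earlier core steps of $n$.

There are at most $K$ new steps, and the first core step of each node other than $start$ is new.

*Anchor executions.* For each $n\neq start$, fix dependencies inside $n\,v_n$ that lead out of every output of every step whose action is outside $\Delta$. They exist because these nodes are consumed.

For each new step $x$, add an execution with run $u\,z\,n\,v_n$, and call the displayed occurrence of $n$ its *pivot*. It has the fixed dependencies inside $n\,v_n$. It also has copies of the core dependencies that enter the steps of $u$ or enter $x$, with the pivot in place of $x$. Let $S_0$ consist of the core and anchor executions.

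Now let $H=PWIT(S)$ with $S\supseteq S_0$. Two classes of $H$ with the same action that satisfy one of (K1)–(K4) must be equal.

*Claim 1. All pivots of $n$ lie in one class $c_n$.*

Compare two anchor executions for $n$ backwards along $n\,v_n$. Their $end$ steps share a class. Let $y,y'$ be corresponding steps, with classes $c,c'$, and suppose all later corresponding steps share their classes.

If the action is outside $\Delta$, each output has edges from $c$ and from $c'$ to a common input port, so (K2) holds. If it is in $\Delta$, then $c$ and $c'$ have a common successor. Moreover, adding one and the same vector to $h(y)+[c]$ and $h(y')+[c']$ gives two points of $G_H(end)$. So they differ by an element of $Z$, and (K4) holds. In both cases $c=c'$.

We write $c_{start}$ for the class of the $start$ steps.

*Claim 2. Every new step $x$ of $n$ lies in $c_n$.*

Compare the core execution of $x$ with its anchor execution forwards along $u$. Their $start$ steps share a class. Consider two corresponding steps, and suppose all earlier corresponding steps share their classes.

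If their node is supplied, the copied dependencies give (K1). Otherwise their action is in $\Delta$. The steps then have predecessors in one class and equal vectors $h$, which gives (K3). So the two executions agree along $u$.

The same argument applies to $x$ and the pivot. If $n$ is supplied, it uses only the dependencies from $u$, so $z$ is irrelevant. If $n$ is not supplied, $z$ is empty.

*Claim 3. Every core step $x$ of $n$ lies in $c_n$.*

We use induction on the order of core steps. By Claim 2, we may assume that $n\neq start$ and that $x$ is not new. Let $\Gamma$ be the linear map with $\Gamma[m]=[c_m]$ for all nodes $m$.

Suppose $n$ is supplied. Each input of $x$ has a dependency from an output of a step of some node $m$, and the same data edge enters an earlier core step. By induction, that output of $c_m$ has edges to this input both at $c_n$ and at the class of $x$. So (K1) holds.

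Otherwise the action of $n$ is in $\Delta$. The arc $(m,n)$ entering $x$ enters an earlier core step, so $c_m$ is a common predecessor of $c_n$ and the class of $x$. Also, $h(x)=\Gamma[u]$ is an affine combination of the vectors $h(y)$ of earlier core steps $y\in c_n$. So $h(x)$ lies in both guards, and (K3) holds. This proves Claim 3.

By Claim 3 and the choice of the core, the map $n\mapsto c_n$ preserves every arc used by a run and every data edge used by a production. Furthermore, $\Gamma[u]\in G_H(c_n)$ whenever $un$ is a prefix of a run. Hence $H$ produces every production of $W$. ∎

*Proof of part 2.* We unfold $W$ into a finite sequential workflow $W'$. In every run of $W$, replace each occurrence of a node $n\ne end$ by the pair $(n,[u])$, where $u$ is the sequence before it. The resulting sequences supply the nodes and arcs of $W'$. A pair inherits the action of its first component. Ports are joined in $W'$ whenever the underlying ports are joined in $W$.

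Along any path of $W'$ from its start node, the second component is the parity vector of the underlying prefix. So the runs of $W'$ correspond exactly to those of $W$. Hence $W'$ is covered and has the same productions.

Every sequential workflow is anchored: take $z$ empty and let $n\,v_n$ be any path from $n$ to $end$. Apply Lemma 4 to $W'$ and part 1 to $W$. ∎

### 5.3 Polynomial Samples

*Proof of part 3.* We first show that $W$ itself is anchored. Let $un$ be a prefix of a run, and let $\tau$ be the transition fired for this occurrence of $n$. By Lemma 2(c), a sequence $z$ of at most $\ell$ nodes leads from the marking after $u$ to the blocking marking of $\tau$. If $n$ is not supplied, it is not concurrent, and we can take $z$ empty.

The marking after $u\,z\,n$ depends only on $n$. If $n$ has one transition, this follows from the uniqueness of the blocking marking. If it has several, ${}^\bullet\tau$ is a solitary place, and the marking is their common postset. Let $v_n$ label a sequence of at most $\ell$ steps from this marking to $\{o\}$. Lemma 4 now bounds the number of executions.

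It remains to choose the core runs short, since an anchor run is at most $2\ell$ steps longer than its core run. Let $\alpha(M)$ label a shortest firing sequence from $\{i\}$ to $M$.

Suppose a run uses the arc $(m,n)$, and let $M$ be the marking before that occurrence of $m$. Then $\alpha(M)\,m\,n$ is a short prefix that uses the arc. For a data edge from $m$ to $n$, Lemma 2(b) similarly gives a prefix $\alpha(M)\,m\,y\,n$ with $|y|\le|T|\ell$.

For the affine hulls, let $u_1\cdots u_j\,n$ be a prefix of a run, and let $M_r$ be the marking after $u_1\cdots u_r$. By Lemma 2(b), some sequence $y_r$ of at most $|T|\ell$ nodes leads from $M_r$ to a marking that enables $n$. Since $\alpha(M_0)$ is empty, telescoping modulo 2 gives
$$[u_1\cdots u_j]=[\alpha(M_j)]+\sum_{r=1}^{j}\Bigl([\alpha(M_{r-1})\,u_r\,y_r]+[\alpha(M_r)\,y_r]\Bigr).$$
The right side has an odd number of terms. Each is the vector of a prefix of length $O(|T|\ell)$ after which $n$ is enabled. So prefixes of this length span the required hull.

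Finally, complete all the chosen prefixes to runs by Lemma 2(a). Their length is $O(|T|\ell)=O(|T|^4)$. ∎

## 6 Lower Bounds

We next show that the restrictions in part 3 of Theorem 2 cannot simply be dropped, whatever the running time. A *learner* is any map from samples to workflows. It is *sound* for a class if, given productions of a member, it admits only productions of that member. It *needs* $r$ executions for $W$ if no smaller sample of productions makes it admit all productions of $W$. In this section $\Delta$ is the set of all actions.

**Theorem 3** *Let $k\ge2$, and let a learner be sound for witty workflows.*

*(a) It needs $k^2$ executions for some witty workflow with $2k+2$ nodes and no data edges.*

*(b) It needs $2^k$ executions for some $\Delta$-witty workflow with $4k+2$ nodes, all supplied, given by a net that is not free-choice.*

*(c) It needs $\binom{k}{\lfloor k/2\rfloor}$ executions for some $\Delta$-witty workflow with $k+2$ nodes, given by a free-choice net whose concurrent nodes are not supplied.*

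*(d) Suppose it is also sound for free-choice nets whose nodes have distinct actions, but in which a node may have several transitions with non-solitary presets. Then it needs $2^k$ executions for some witty workflow with $2k+4$ nodes.*

*Proof.* All targets below have pairwise distinct actions, so no nodes clash. For each sample that is too small, we give a *rival* for which the learner is sound. The rival produces the sample but misses a production of the target.

We use one observation. Suppose that in a sequential workflow every port has an edge. Suppose also that any two nodes with the same action have no common predecessor or successor, and differ in the wire of some input and of some output. Then the workflow is witty, because one token per node and one per wire is a closed context with the most tokens.

(a) The target has parameterless actions and the runs $start\,a_r\,b_s\,end$ for $1\le r,s\le k$. If a pair $(r,s)$ is absent from the sample, delete the arc $(a_r,b_s)$.

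(b) The target chooses $a_j$ or $b_j$ in rounds $j=1,\dots,k$. In $k$ further rounds it repeats the same choices, using actions $a'_j$ and $b'_j$. A safe net does this by storing each choice in a place. Each of these actions has one input and one output, except that the first round has no input and the last has no output. Data edges join all nodes of consecutive rounds.

Build the prefix tree of the first halves of the sample traces and the suffix tree of their second halves. Join the two leaves belonging to each trace by an arc. Put a data edge along every arc that does not touch $start$ or $end$.

Each wire consists of an output and the inputs of that node's successors, or of an input and the outputs of that node's predecessors. Siblings in either tree have different actions, and each action of the first or last round has at most one node. So the rival is witty by the observation. It has only the sample traces, so the sample must contain all $2^k$ traces.

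(c) The target executes $a_1,\dots,a_k$ in parallel. Each has one input and one output, and there are no data edges.

Map each sample step with action $a_j$ to the node $(Y,j)$, where $Y$ is the set of indices executed up to and including that step. Draw arcs for consecutive steps, and give each node $(Y,j)$ a data edge from its output to its own input. This rival is witty by the observation.

Each trace visits only one set $Y$ of size $\lfloor k/2\rfloor$. If the sample misses such a set, the rival has no trace that executes this set first.

(d) The target chooses $a_j$ or $b_j$ for $j=1,\dots,k$ and then executes $y$ and $y'$. No action has parameters. Suppose a trace $w$ is absent from the sample, and let $X$ be the set of the $k$ actions not chosen in $w$.

The rival has two parallel branches. The first executes one or more actions from $X$ and then $y$. The second executes any number of the other $k$ choice actions and then $y'$. This is a sound free-choice net in which each node of $X$ has two transitions with the same postset. It produces every trace of the target except $w$. ∎

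## 7 Related Work

The closest work is [Yaman *et al.*, 2009], from which we take executions, contexts and the alternation of dataflow and control flow merges. Computing a least general model by merging, and proving completeness with examples that share suffixes, go back to Angluin [1982]. Fernau [2003] extends her method to function distinguishable languages. These learners build automata, which can be exponentially larger than a parallel workflow. The form of our sample bound follows de la Higuera [1997].

The $\alpha$-algorithm [van der Aalst *et al.*, 2004] and the Inductive Miner [Leemans *et al.*, 2013] rediscover classes of parallel workflows in which each action has a single node. Recent inductive miners use partially ordered logs [Kourani *et al.*, 2026] or synthesize conditions on data values [Ferreira *et al.*, 2026]. They too decompose a process by partitioning its actions. Herbst and Karagiannis [2004] and Lu *et al.* [2016] treat repeated actions heuristically. We know of no earlier guarantee of soundness, completeness and polynomial samples from positive executions that covers both repeated actions and free-choice concurrency.

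Muscholl and Walukiewicz [2022] learn sound deterministic negotiations, close relatives of free-choice nets, in polynomial time. They also exploit the uniqueness of blocking states. Their learner asks membership and equivalence queries and knows which processes take part in each action. PWIT has neither resource and uses the dataflow instead.

Our guards have several precedents. Schmitt [1996] synthesizes nets by linear algebra modulo 2. Helmbold *et al.* [1992] learn by taking algebraic closures of positive examples, and Carmona and Cortadella [2014] mine processes from convex sets of count vectors. The token-routing argument in Lemma 2(b) is standard; see [van der Aalst, 2018]. What we add is the use of guards inside the merging process, and the anchor executions that identify repeated actions across interleavings.

## 8 Conclusions

We extended the soundness and completeness theorem for witty workflows to covered $\Delta$-witty workflows, which may be parallel and need to be reversible only at the actions in $\Delta$. PWIT finds the least general $\Delta$-witty workflow for a sample in polynomial time. For free-choice members of the class whose concurrent nodes are supplied, a polynomial sample suffices, and both conditions matter for every sound learner.

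The sample bound concerns a set that the log must contain, and does not say how soon a random log will contain it. The output is a guarded workflow with the same productions as the target, and need not be a free-choice net. Silent transitions and noisy logs are not covered, and we have not evaluated PWIT experimentally.
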